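\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{definition}[prop]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\du}{\partial_\omega u}
\newcommand{\ddu}{\partial_{\omega\omega}u}
\DeclareMathOperator*{\val}{val}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Convergence of the Hessian in monotone probabilistic schemes for a class of nonconvex path-dependent partial differential equations}
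\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic schemes for Path-Dependent Partial Differential Equations (PPDEs), and their deep learning implementations, compute a value, a gradient and a Hessian at each time step. Their viscosity theory covers only the value. We prove the convergence of the other two outputs, without convexity or smoothness assumptions, for uniformly parabolic Isaacs equations. The data are bounded and Lipschitz in the current state, in finitely many running maxima, and in the $L^p$ norm of the path for some $p<2$. We show that the solution has a second order expansion and satisfies the equation almost everywhere, under every It\^o measure with bounded and uniformly nondegenerate characteristics. For a class of monotone schemes, which includes the Fahim--Touzi--Warin scheme under a trace condition, the gradient converges in $L^2$ and the Hessian in $L^\delta$ for some small $\delta>0$, both at an algebraic rate. For $p>2$ the computed Hessian can diverge almost everywhere along a sequence of time steps.
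\end{abstract}

\section{Introduction}
We consider fully nonlinear PPDEs such as
\begin{equation}\label{ppde}
\begin{cases}
\displaystyle \partial_tu+b\cdot\du+\frac12\sigma\sigma^\top:\ddu+F\big(\cdot,u,\sigma^\top\du,\sigma^\top\ddu\,\sigma\big)=0,\\
u(T,\omega)=g(\omega),
\end{cases}
\end{equation}
in which the unknown and the coefficients are functions of a time $t$ and of an $\real^d$-valued path $\omega$ observed up to $t$. The derivatives go back to \citet{dupire}, and a viscosity theory was developed by \citet{etz}. In zero-sum games where both players act on the volatility, $F$ is in general neither convex nor concave in its last variable.

\medskip

The scheme of \citet{ftw}, extended to PPDEs by \citet{rentan}, computes three conditional expectations $(Y^h,Z^h,\Gamma^h)$ at each time step. They stand for $u$, $\sigma^\top\du$ and $\sigma^\top\ddu\,\sigma$, and \citet{np} learn them with three neural networks. The last two quantities determine hedges and feedback controls. However, the convergence theorems of these papers concern only the value, as do the rates obtained by \citet{zz} for smooth solutions and by \citet{tan} for control problems. \citet{ftw} point out that their analysis says nothing about the gradient or the Hessian, even in the Markovian case.

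\medskip

For PPDEs it is not clear that $\Gamma^h$ has anything to converge to. \citet{blt} obtain one vertical derivative from differentiable data, under structure conditions and for concave generators or $d\le2$. They leave open whether uniform ellipticity regularizes the solution. For Bellman equations with delay, \citet{dfs} prove $C^{1,\alpha}$ regularity in the current state. In finite dimension, solutions of uniformly elliptic or parabolic nonconvex equations have quadratic expansions almost everywhere, see \citet{cs}, \citet{ass} and \citet{daniel}. Applying these results with a frozen past is not enough, since the exceptional set then depends on the past and might contain the current position of the path.

\medskip

In this paper we show that the second derivative exists and that the scheme computes it. We assume uniform parabolicity, and bounded data that are Lipschitz in the current state, in finitely many running maxima, and in the $L^p$ norm of the path with $p<2$. This allows for the two kinds of memory discussed in Section~4 of \citet{np}, namely running integrals and running suprema. Let $\mathcal P$ be the set of It\^o measures with given bounds on drift and ellipticity. Theorem~\ref{th:diff} states that $u$ is twice differentiable and solves the equation $dt\otimes\P$-a.e., for every $\P\in\mathcal P$. Theorem~\ref{th:main} states that, for the monotone schemes of Section~\ref{s:scheme} and some $\alpha,\delta>0$,
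$$
\sup_{\P\in\mathcal P}\E^\P\int_0^T\Big(\big|Z^h-\sigma^\top\du\big|^2+\big|\Gamma^h-\sigma^\top\ddu\,\sigma\big|^{\delta/2}\Big)dt\le Ch^\alpha .
$$
These schemes include that of \citet{ftw} when $\tr\partial_\gamma F$ stays below a constant smaller than one, see Assumption~\ref{a3}. We are not aware of an earlier result of this kind for nonconvex equations, even without path dependence. If the nonlinearity has a uniformly continuous derivative in the Hessian variable, the solution is moreover classical outside a closed set, which a path visits at a set of times of dimension less than one (Theorem~\ref{th:partial}).

\medskip

The main step is an improvement of flatness at a random point, Lemma~\ref{l:random}. Without convexity, the distance of $u$ to quadratic polynomials need not decay at a fixed point. We show that a small moment of this distance contracts if the base point moves along the path by a random time at each change of scale. Averaging over time then gives a closed recursion, uniformly in $h$. Several other tools are borrowed: the perturbation and compactness methods of \citet{caffarelli} and \citet{al}, the estimate of \citet{daniel}, the small perturbation argument of \citet{savin} as used by \citet{ass}, and the method of \citet{cs} for the rate of the values.

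\medskip

Our constants and exponents depend on the dimension, and we do not claim that $\ddu$ is integrable. The restriction on the memory cannot be dropped: Theorem~\ref{th:counter} gives a terminal condition which is Lipschitz in $L^p$ for all $p>2$, hence in the supremum norm, and for which both main theorems fail. The case $p=2$ is not treated.

\medskip

Section~\ref{s:setting} describes the equations and Section~\ref{s:scheme} the schemes. The regularity estimates are derived in Section~\ref{s:reg}, and the convergence theorems in Section~\ref{s:conv}. Section~\ref{s:deep} applies them to neural networks, and Section~\ref{s:counter} contains the counterexample. The estimates on the values are proved in the appendix.

\section{Path-dependent Isaacs equations}\label{s:setting}
Fix $T>0$, $p\in[1,2)$, $L\ge2$, and unit vectors $\nn_1,\dots,\nn_K\in\real^d$, where $K=0$ is allowed. Constants $C$ and exponents depend only on $d,p,K,L$ and an upper bound for $T$. The exponent $\alpha\in(0,1)$ may decrease from line to line. Matrices carry the operator norm, and $A:B=\tr(AB)$.

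Let $\Theta$ be the set of pairs $\theta=(t,\omega)$, where $t\in[0,T]$ and $\omega:[0,T]\to\real^d$ is c\`adl\`ag and constant on $[t,T]$. For any other path, $(t,\omega)$ means $(t,\omega_{t\wedge\cdot})$. We set $m_k(\theta):=\sup_{s\le t}\nn_k\cdot\omega_s$ and
\begin{align*}
\dd(\theta,\theta')&:=|t-t'|^{1/2}+|\omega_t-\omega'_{t'}|+\|\omega-\omega'\|_{L^p(0,T)}+\max_k|m_k(\theta)-m_k(\theta')|,\\
R(\theta)&:=\min\Big\{1,\ \sqrt{T-t},\ \min_k\big(m_k(\theta)-\nn_k\cdot\omega_t\big)\Big\}.
\end{align*}
The function $R$ is $1$-Lipschitz for $\dd$.

A \emph{continuation} of $\theta$ is a point $\theta'=(t+s,\omega')$ with $s\ge0$ and $\omega'=\omega$ on $[0,t)$. It has duration $s$, increment $y=\omega'_{t+s}-\omega_t$, and size $S=\sup_{[t,t+s]}|\omega'-\omega_t|$, and it satisfies
\begin{equation}\label{F1}
\dd(\theta,\theta')\le C(\sqrt s+S).
\end{equation}
If $R(\theta)>0$, then $0\le m_k(\theta')-m_k(\theta)\le(S-R(\theta))^+$. Hence two continuations with the same duration $s$, the same increment, and sizes at most $S$ satisfy
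\begin{equation}\label{F2}
\dd(\theta',\theta'')\le2s^{1/p}S+S^3/R(\theta)^2 .
\end{equation}
For $s=r^2$ and $S=r$ this is $o(r^2)$, which is the reason for taking $p<2$. For $u:\Theta\to\real$ we define the \emph{slice} $u_\theta$ by
$$
\theta[s,y]:=\big(t+s,\ \omega+y\one_{[t+s,T]}\big),\qquad u_\theta(s,y):=u(\theta[s,y]).
$$
If $R(\theta)>0$ and $R(\tilde\theta)>0$, then
\begin{equation}\label{F3}
\dd\big(\theta[s,y],\tilde\theta[\tilde s,\tilde y]\big)\le C(1+|y|)\big(\dd(\theta,\tilde\theta)+|s-\tilde s|^{1/2}+|y-\tilde y|\big).
\end{equation}

\begin{definition}\label{d:diff}
We say that $u$ is twice differentiable at $\theta=(t,\omega)$, $t<T$, if there are $\partial_tu\in\real$, $\du\in\real^d$ and a symmetric matrix $\ddu$ such that, over all continuations $\theta'$ with $s+S\to0$,
$$
u(\theta')=Q_\theta(s,y)+o(s+S^2),\qquad Q_\theta(s,y):=u(\theta)+s\,\partial_tu+y\cdot\du+\tfrac12y^\top\ddu\,y .
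$$
\end{definition}
When $u$ is Lipschitz and $R(\theta)>0$, it suffices by \eqref{F2} to check this expansion for the slice $u_\theta$.

Let $X$ be the canonical process on $C([0,T];\real^d)$. We denote by $\mathcal P$ the set of probability measures, with arbitrary initial law, under which $dX_t=\mu_tdt+dM_t$ for a continuous martingale $M$, with $d\langle M\rangle_t=a_tdt$, $|\mu_t|\le L$ and $L^{-2}I\le a_t\le L^2I$.

Let $c=(c_1,c_2)$ range over a product of two countable sets, and write $\val_c:=\inf_{c_1}\sup_{c_2}$. We study the equation
\begin{equation}\label{isaacs}
\partial_tu+G(\theta,u,\du,\ddu)=0,\qquad u(T,\cdot)=g,
\end{equation}
where
$$
G(\theta,u,z,\gamma):=\val_c\Big\{\tfrac12\sigma^c\sigma^{c\top}(\theta):\gamma+b^c(\theta)\cdot z+\kappa^cu+f^c(\theta)\Big\}.
$$

\begin{assumption}\label{a1}
The functions $\sigma^c,b^c,f^c,g$ are $L$-Lipschitz for $\dd$. The matrices $\sigma^c$ are invertible, and $\sigma^c$, $(\sigma^c)^{-1}$, $b^c$, $\kappa^c$, $g$ and $\val_cf^c$ are bounded by $L$.
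\end{assumption}

\section{Monotone probabilistic schemes}\label{s:scheme}
Let $h=T/N$ and $t_i=ih$. A \emph{grid point} is a point of $\Theta$ whose time is some $t_i$. We write $\theta\oplus y$ for the continuation of $\theta$ which moves linearly from $\omega_t$ to $\omega_t+y$ in time $h$. On grid points we define $u^h(T,\cdot)=g$ and
\begin{equation}\label{scheme}
u^h(\theta)=\val_c\Big\{(1+h\kappa^c)\,\E\Big[u^h\Big(\theta\oplus\big(hb^c_h(\theta)+\sqrt h\,\sigma^c_h(\theta)\xi^c_h\big)\Big)\Big]+hf^c(\theta)\Big\}.
\end{equation}
Elsewhere we set $u^h(\theta):=u^h(\theta[s,0])$, where $t+s$ is the next grid time.

\begin{assumption}\label{a2}
We have $Lh\le1/2$. The coefficients $b_h^c,\sigma_h^c$ satisfy the conditions imposed on $b^c,\sigma^c$ and differ from them by at most $Lh$. The random vector $\xi_h^c$ is centered, has covariance $I$, and has a density $\varphi\in W^{1,1}$ with $\int(1+|x|)^6(\varphi+|\nabla\varphi|)\,dx\le L$.
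\end{assumption}

Assumptions~\ref{a1} and~\ref{a2} are in force in Sections~\ref{s:scheme}--\ref{s:conv} and in the appendix. After enlarging $L$, every equation satisfying Assumption~\ref{a1} admits such a scheme, with standard Gaussian $\xi^c_h$. Fix reference coefficients $b,\sigma$ which satisfy the conditions imposed on $b^c,\sigma^c$. Let $\xi\sim N(0,I)$ and
\begin{equation}\label{greeks}
(Y^h,Z^h,\Gamma^h)(\theta):=\E\Big[u^h\big(\theta\oplus(hb(\theta)+\sqrt h\,\sigma(\theta)\xi)\big)H_h\Big],\quad
H_h:=\Big(1,\frac{\xi}{\sqrt h},\frac{\xi\xi^\top-I}{h}\Big).
\end{equation}
The scheme of \citet{ftw} for \eqref{ppde} reads
\begin{equation}\label{FTW}
u^h=Y^h+hF(\cdot,Y^h,Z^h,\Gamma^h).
\end{equation}
We use it under the following condition.

\begin{assumption}\label{a3}
The functions $b,\sigma,g$ and $F(\cdot,u,z,\gamma)$ are $L$-Lipschitz for $\dd$, and $b$, $\sigma$, $\sigma^{-1}$, $g$, $F(\cdot,0,0,0)$ are bounded by $L$. The function $F(\theta,\cdot)$ is Lipschitz, with gradient a.e.\ in
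$$
\mathcal B:=\big\{(\kappa,\zeta,B):\ |\kappa|\le L,\quad \zeta\zeta^\top\le LB,\quad \tr B\le1-1/L\big\}.
$$
\end{assumption}
The trace condition is a strict form of the one used in the proof of monotonicity in \citet{ftw}. It is stronger than the condition $\partial_\gamma F\le I$ stated in \citet{np}.

\begin{lemma}\label{l:ftw}
Under Assumption~\ref{a3} and for small $h$, \eqref{ppde} and \eqref{FTW} have the form \eqref{isaacs} and \eqref{scheme}, and Assumptions~\ref{a1}--\ref{a2} hold with a larger $L$.
\end{lemma}
\begin{proof}
The set $\mathcal B$ is compact and convex. Writing $q=(u,z,\gamma)$, we thus have
$$
F(\theta,q)=\inf_{q'}\sup_{\beta\in\mathcal B}\{\beta\cdot q+f^c(\theta)\},\qquad c=(q',\beta),\quad f^c:=F(\cdot,q')-\beta\cdot q',
$$
and $c$ may be restricted to a product of countable dense sets. For $\beta=(\kappa,\zeta,B)$,
$$
1+h\beta\cdot H_h=1+h\kappa+\sqrt h\,\zeta\cdot\xi+\xi^\top B\xi-\tr B\ge1/L-2Lh>0 .
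$$
The Gaussian measure with this weight has mass $1+h\kappa$. Once normalized, it has mean $\sqrt h\,\zeta/(1+h\kappa)$ and covariance $\Sigma_h=I+2B+O(h)$. Let $\xi^c_h$ follow the standardized law, and take $\kappa^c=\kappa$, $b^c_h=b+\sigma\zeta/(1+h\kappa)$, $\sigma^c_h=\sigma\Sigma_h^{1/2}$, $b^c=b+\sigma\zeta$ and $\sigma^c=\sigma(I+2B)^{1/2}$.
\end{proof}

We compare recursions by running them with the same control.

\begin{lemma}\label{l:comp}
Let $\Pi^c_j$ be Markov kernels on a measurable space, and suppose that
$$
V_j=\val_c\{\Pi^c_jV_{j+1}+\ell^c_j\},\qquad \tilde V_j=\val_c\{\Pi^c_j\tilde V_{j+1}+\tilde\ell^c_j\},\qquad 0\le j<n,
$$
where $V_j$, $\tilde V_j$ and $\ell_j^c-\tilde\ell_j^c$ are integrable along all controlled chains. Then
$$
|V_0-\tilde V_0|\le\sup\Big|\E\Big[V_n-\tilde V_n+\sum_{j<n}\big(\ell_j^{c_j}-\tilde\ell_j^{c_j}\big)\Big]\Big|,
$$
where the supremum is over feedback controls $(c_j)$. If both recursions carry the factor $1+h\kappa^c$ in front of $\Pi_j^c$ and $n\le N$, the bound holds with a factor $e^{LT}$ and with each difference replaced by its absolute value.
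\end{lemma}
\begin{proof}
We have $\val_cA^c-\val_c\tilde A^c\le\sup_c(A^c-\tilde A^c)$. Since $c$ ranges over a countable set, almost maximizers can be chosen measurably. Iterate, then exchange $V$ and $\tilde V$.
\end{proof}

The next result is proved in Appendix~\ref{app1}.

\begin{prop}\label{p:lip}
We have $|u^h|\le C$, and $u^h$ is $C$-Lipschitz for $\dd$ on grid points. As $h\to0$, $u^h$ converges pointwise to a bounded Lipschitz function $u$ which depends only on $(G,g)$.
\end{prop}
We call $u$ \emph{the solution} of \eqref{isaacs}. The proof identifies it as the limit of viscosity solutions of PDEs with frozen paths, which is the approach of \citet{blt}. Whenever Theorem~3.9 of \citet{rentan} applies to the scheme, $u$ is also the unique viscosity solution in their sense, since both are the limit of $u^h$.

\section{Second order estimates}\label{s:reg}
For a function $\phi(s,y)$ we let
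$$
\|\phi\|_r:=\sup\big\{|\phi(s,y)|\,(1+|y|/r)^{-3}:\ 0\le s\le r^2,\ y\in\real^d\big\},
$$
where $s$ is restricted to multiples of the time step when there is one. This norm is nondecreasing in $r$. Let $\cQ_2$ be the space of polynomials $Q=a+qs+z\cdot y+\frac12y^\top Ay$ with $A$ symmetric, and let $\cQ_1$ be the subspace where $q=0$ and $A=0$. If $r^2$ is at least the time step, then
\begin{equation}\label{coef}
|a|+r|z|+r^2(|q|+|A|)\le C\|Q\|_r .
\end{equation}

\subsection{Constant coefficients}
A \emph{model scheme} with step $\tau$ is a recursion
$$
v(s,y)=\val_c\big\{\E[v(s+\tau,y+\sqrt\tau\sigma^c\xi^c)]+\tau f^c\big\},
$$
where the constant matrices $\sigma^c$ and the vectors $\xi^c$ are as in Assumptions~\ref{a1}--\ref{a2}, and the $f^c$ are real numbers with $\val_cf^c$ finite. Its \emph{symbol} is $H(\gamma):=\val_c\{\frac12\sigma^c\sigma^{c\top}:\gamma+f^c\}$. For $Q\in\cQ_2$ and $r,\mu>0$, the function
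\begin{equation}\label{rescale}
\tilde v(s,y):=\frac{(v-Q)(r^2s,ry)}{\mu r^2}
\end{equation}
solves a model scheme with step $\tau/r^2$ and symbol $\mu^{-1}(q+H(A+\mu\gamma))$.

\begin{lemma}\label{l:compact}
Let $v_n$ solve model schemes with steps $\tau_n\to0$ and symbols $H_n$ on the grid times of $[0,1]$, with $\|v_n\|_1\le1$. Along a subsequence, $H_n\to H$ locally uniformly with $|H(0)|\le C$, and $v_n$ converges locally uniformly on $[0,1)\times\real^d$ to a continuous viscosity solution of
\begin{equation}\label{pde}
\partial_sw+H(D^2w)=0\ \mbox{ in }(0,1)\times\real^d,\qquad|w(s,y)|\le(1+|y|)^3 .
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $n$ and let $\bar s\ge1/2$ be the last grid time. Lemma~\ref{l:comp}, applied to $v$ and to the solution $(\bar s-s)H(0)$, gives $|H(0)|\le C$. The symbols are uniformly Lipschitz, hence relatively compact.

For equicontinuity we use Mineka's coupling, see \citet{lindvall}. Let $\varphi$ be the density of $\sigma^c\xi^c$. If $|\zeta|\le L^{-2}$, then $\int\min(\varphi,\varphi(\cdot+\zeta))\ge1/2$. So there is $0\le\chi\le\frac12\min(\varphi,\varphi(\cdot+\zeta))$ with $\int\chi=1/4$. Give weight $\chi(x)dx$ to each of the pairs $(x,x+\zeta)$ and $(x+\zeta,x)$, and weight $(\varphi(x)-\chi(x)-\chi(x-\zeta))dx$ to $(x,x)$. This couples $\varphi$ with itself.

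Write $y-y'=J\sqrt\tau\zeta$ with $|\zeta|\le L^{-2}$ and an integer $J\le1+C|y-y'|/\sqrt\tau$. Run two chains from $y$ and $y'$ with this coupling until they meet, and with equal increments afterwards. For any control, their difference is $\sqrt\tau\zeta$ times a lazy simple random walk started at $J$ and stopped at $0$. This walk survives $k$ steps with probability at most $CJ/\sqrt k$. Lemma~\ref{l:comp} and the Cauchy--Schwarz inequality give
$$
|v(s,y)-v(s,y')|\le C(1+|y|+|y'|)^3\bigg(\frac{|y-y'|+\sqrt\tau}{\sqrt{\bar s-s}}\bigg)^{1/2}.
$$
For $s<s'$, comparison with a solution that is constant in space gives $|v(s,y)-v(s',y)|\le\sup\E|v(s',Y)-v(s',y)|+C(s'-s)$, where $Y$ is the position at time $s'$ of a chain started at $(s,y)$. The Arzel\`a--Ascoli argument now yields $w$.

On a smooth test function $\phi$, one step equals $\phi+\tau(\partial_s\phi+H(D^2\phi))+o(\tau)$, uniformly over model schemes. By the sixth moment bound and the cubic growth of $v$, increments larger than a fixed radius contribute $O(\tau^3)$. The argument of \citet{bs} then shows that $w$ is a viscosity solution.
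\end{proof}

Next, we recall the known interior estimates for \eqref{pde}.

\begin{theorem}\label{t:known}
Let $H$ be uniformly elliptic with constants $1/(2L^2)$ and $L^2/2$, with $|H(0)|\le C$, and let $w\in C([0,1)\times\real^d)$ be a viscosity solution of \eqref{pde}. There is $\alpha_0\in(0,1)$, depending only on $d$ and $L$, for which the following holds.
\begin{enumerate}[i)]
\item \citep{wang} Let $l=1$, or let $l=2$ and $H$ be convex or concave. There is $Q\in\cQ_l$ with coefficients bounded by $C$ such that $|w-Q|\le C(\sqrt s+|y|)^{l+\alpha_0}$ on $[0,1/2]\times B_1$.
\item \citep[Theorem~1.2]{daniel} Given $\rho,\varepsilon>0$, there is $M$, independent of $H$ and $w$, with the following property. Each $(s_*,y_*)\in[1/8,1/2]\times B_\rho$ outside a Borel set of measure at most $\varepsilon$ admits $Q\in\cQ_2$ such that
$$
|w(s_*+s,y_*+y)-Q(s,y)|\le M(\sqrt s+|y|)^3,\qquad0\le s\le1/4,\quad y\in\real^d .
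$$
\end{enumerate}
\end{theorem}
Part (ii) is stated by Daniel on a fixed cylinder. The above form follows by time reversal and a finite covering. Indeed, the local inequality bounds the coefficients of $Q$, and the growth bound on $w$ then extends it to all the stated $(s,y)$. We set $\alpha_1:=\alpha_0/2$.

\begin{lemma}\label{l:flat}
There are $\lambda_1,\tau_1,\varepsilon_1\in(0,1/2)$ such that every solution $v$ of a model scheme with step $\tau\le\tau_1$ and $\|v\|_1\le1$ satisfies $\inf_{Q\in\cQ_l}\|v-Q\|_{\lambda_1}\le\lambda_1^{l+\alpha_1}$ for $l=1$. This also holds for $l=2$ if the symbol is convex or concave, or if it is $C^1$ with $|DH(\gamma)-DH(0)|\le\varepsilon_1$ for $|\gamma|\le1/\varepsilon_1$.
\end{lemma}
\begin{proof}
Suppose that the claim fails, for a given $\lambda_1$, along a sequence $v_n$ with $\tau_1,\varepsilon_1\to0$. Apply Lemma~\ref{l:compact}. When $l=2$, the limit symbol is convex, concave or affine. Take $Q$ from Theorem~\ref{t:known}(i). Separating $|y|\le1$ from $|y|>1$, where $|v_n-Q|\le C|y|^3$, we get $\limsup\|v_n-Q\|_{\lambda_1}\le C\lambda_1^{l+\alpha_0}$. This is a contradiction if $C\lambda_1^{\alpha_1}<1$.
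\end{proof}

For a general symbol, the case $l=2$ is replaced by a statement at a random point.

\begin{lemma}\label{l:random}
For every sufficiently small $\delta>0$ there are $\lambda,\tau_0\in(0,1/2)$ with the following property. Let $v$ solve a model scheme with step $\tau\le\tau_0$ and $\|v\|_1\le1$. Let $(Y_s)_{s\le1}$ be an It\^o process with $Y_0=0$ and characteristics bounded as in the definition of $\mathcal P$. Let $J$ be independent of $Y$ and uniform on the grid times of $[1/4,1/2]$. Then
$$
\E\big[(\lambda^{-2}\Xi)^\delta\big]\le\frac12,\qquad\mbox{where}\quad\Xi:=\inf_{Q\in\cQ_2}\|v(J+\cdot,Y_J+\cdot)-Q\|_\lambda .
$$
\end{lemma}
\begin{proof}
Let $\tau\le\lambda^2\le1/8$ and $S:=\sup_{s\le1}|Y_s|$. Taking $Q=0$ shows that $\Xi\le(1+S)^3$. Let $J_*:=J-\lambda^2U$, with $U$ uniform on $[0,1]$ and independent of $(J,Y)$. Then $J_*\in[1/8,1/2]$ has a density bounded by $16$. Choose $\rho$, independently of $\lambda$, such that
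$$
\P(S\ge\rho)+\P\big(|Y_J-Y_{J_*}|>\rho\lambda\big)\le2^{-15}.
$$
By Lemma~\ref{l:compact}, if $\tau\le\tau_0(\lambda)$ there is a solution $w$ of an equation \eqref{pde} with $|v-w|\le\lambda^3$ on the grid part of $[0,3/4]\times B_{\rho+1}$. Krylov's estimate \citep[Chapter~2]{krylov} states that $\E\int_0^1\one_{\mathcal N}(s,Y_s)ds\le C|\mathcal N|^{1/(d+1)}$ for Borel sets $\mathcal N$. We may therefore fix $M$ in Theorem~\ref{t:known}(ii), independently of $\lambda$, so that $(J_*,Y_{J_*})$ falls in the exceptional set with probability at most $2^{-15}$.

Outside an event of probability at most $2^{-14}$, we thus find $Q\in\cQ_2$ such that
$$
|w(J+s,Y_J+y)-Q(s,y)|\le M\big((2+\rho)\lambda+|y|\big)^3,\qquad0\le s\le\lambda^2 .
$$
At the same points, $|v-w|$ is at most $\lambda^3$ if $|y|\le1$, and at most $2(2+\rho)^3|y|^3$ otherwise. Hence $\Xi\le C_1\lambda^3$ outside this event, with $C_1$ independent of $\lambda$. It follows that
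$$
\E\big[(\lambda^{-2}\Xi)^\delta\big]\le(C_1\lambda)^\delta+2^{-7}\lambda^{-2\delta}\big(\E(1+S)^6\big)^{\delta/2}.
$$
Take $\lambda=4^{-1/\delta}$. As $\delta\to0$ the right-hand side tends to $1/4+1/8$, uniformly in $v$ and $Y$.
\end{proof}

\subsection{Freezing the past}
\begin{lemma}\label{l:freeze}
Let $\theta$ be a grid point, $\sqrt h\le r\le R:=R(\theta)$, and $\bar s:=h\lfloor r^2/h\rfloor$. Suppose that $|z|\le C$, $\beta\in[0,1]$, and that for all $y,y'$,
\begin{equation}\label{hyp}
\big|u^h_\theta(\bar s,y)-u^h_\theta(\bar s,y')-z\cdot(y-y')\big|\le C\Big(\frac{r+|y|+|y'|}{R}\Big)^\beta|y-y'| .
\end{equation}
Then there is a solution $v$ of a model scheme with step $h$ and symbol $G(\theta,u^h(\theta),z,\cdot)$ such that $\|u^h_\theta-v\|_r\le Cr^2R^{-1}(r/R)^{\min(\beta,\,2/p-1)}$.
\end{lemma}
\begin{proof}
Define $v$ with the matrices $\sigma^c(\theta)$, the noises $\xi^c_h$, the costs $b^c(\theta)\cdot z+\kappa^cu^h(\theta)+f^c(\theta)$, and $v(\bar s,\cdot)=u^h_\theta(\bar s,\cdot)$. Fix $(s,y)$, and let $\bar r:=r+|y|$ and $n:=(\bar s-s)/h$. Run the chain $(\theta_j)$ of \eqref{scheme} from $\theta[s,y]$ and the model chain $(\bar Y_j)$ from $y$, with the same control and noise. Each $\theta_j$ is a continuation of $\theta$, and we denote its increment by $Y_j$.

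The maxima of $|Y_j|$ and $|\bar Y_j|$ have $L^6$ norms at most $C\bar r$. By \eqref{F1}, so does $\max_j\dd(\theta_j,\theta)$. Therefore
$$
\|Y_n-\bar Y_n\|_{L^2}\le Cr\bar r,\qquad\E[Y_n-\bar Y_n]=h\,\E\sum_{j<n}b_h^{c_j}(\theta_j).
$$
We replace $u^h(\theta_n)$ by $u^h_\theta(\bar s,Y_n)$ using \eqref{F2}, and then apply \eqref{hyp}. This gives
$$
\E\big[u^h(\theta_n)-v(\bar s,\bar Y_n)\big]=h\,\E\sum_{j<n}z\cdot b_h^{c_j}(\theta_j)+O\Big(r^{2/p}\bar r+\frac{\bar r^3}{R^2}+r\bar r\Big(\frac{\bar r}R\Big)^\beta\Big).
$$
Apply Lemma~\ref{l:comp}, counting $h\kappa^c\E[u^h]$ as part of the running cost of \eqref{scheme}. The differences of the running costs cancel the sum above up to $O(r^2\bar r)$. It remains to divide by $(\bar r/r)^3$ and to use $r\le R\le1$.
\end{proof}

For $t+r^2\le T$ and $l=1,2$ we define
$$
E^h_l(\theta,r):=\inf_{Q\in\cQ_l}\|u^h_\theta-Q\|_r,\qquad e^h(\theta,r):=r^{-2}E^h_2(\theta,r),
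$$
and we let $e^h:=0$ if $t+r^2>T$. The corresponding quantities for $u$ carry no superscript. By \eqref{F1}, we always have $E^h_l\le Cr$ and $e^h\le C/r$. We also use the averaged derivatives
$$
D^1_ru(\theta):=r^{-1}\E[u_\theta(0,r\xi)\,\xi],\qquad D^2_ru(\theta):=r^{-2}\E[u_\theta(0,r\xi)(\xi\xi^\top-I)].
$$
They return $z$ and $A$ when the slice belongs to $\cQ_2$. Hence
\begin{equation}\label{dyadic}
|D^l_ru^h(\theta)-D^l_{r'}u^h(\theta)|\le Cr^{-l}E^h_l(\theta,r),\qquad r/2\le r'\le r .
\end{equation}
Let $z^h:=D^1_{\sqrt h}u^h$, which is bounded, and let $\nu:=\min(\alpha_1/2,\ 2/p-1)>0$.

\begin{prop}\label{p:grad}
Let $\theta$ be a grid point and $\sqrt h\le r\le R:=R(\theta)$. Then
\begin{equation}\label{c1a}
r^{-1}\big\|u^h_\theta-u^h(\theta)-z^h(\theta)\cdot y\big\|_r+\big|Z^h(\theta)-\sigma^\top z^h(\theta)\big|\le C(r/R)^{\alpha_1}.
\end{equation}
Moreover, there is a solution $v$ of a model scheme with step $h$ and symbol $G(\theta,u^h(\theta),z^h(\theta),\cdot)$ such that
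\begin{equation}\label{freeze}
\|u^h_\theta-v\|_r\le Cr^{2+\nu}/R^2 .
\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1.} Condition \eqref{hyp} holds with $z=0$ and $\beta=0$. Lemmas~\ref{l:freeze} and~\ref{l:flat}, together with the rescaling \eqref{rescale}, give
$$
E_1^h(\theta,\lambda_1r)\le\lambda_1^{1+\alpha_1}E_1^h(\theta,r)+Cr^2/R\qquad\mbox{if }h\le\tau_1r^2 .
$$
We iterate from $r=R$, and use monotonicity in $r$ for the intermediate and the last scales. This yields $E^h_1(\theta,r)\le Cr(r/R)^{\alpha_1}$ for $\sqrt h\le r\le R$. By \eqref{dyadic},
\begin{equation}\label{zr}
|z^h(\theta)-D^1_ru^h(\theta)|\le C(r/R)^{\alpha_1},
\end{equation}
and the first bound in \eqref{c1a} follows. Let $\Psi(x):=u^h(\theta\oplus x)-u^h(\theta)-z^h(\theta)\cdot x$. That bound and \eqref{F2} show that
\begin{equation}\label{Psi}
|\Psi(x)|\le C\sqrt h\,(\sqrt h/R)^{\alpha_1}(1+|x|/\sqrt h)^3 ,
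\end{equation}
which gives the bound on $Z^h$.

\emph{Step 2.} We now go below the scale $\sqrt h$. Let $|y|\le\sqrt h$, and let $\Delta(y)$ be the increment in \eqref{scheme} at the point $\theta[0,y]$, for a given $c$. Since $|y|\le R$, the jump $y$ does not change the running maxima. Therefore
$$
\dd\big(\theta[0,y]\oplus\Delta(y),\ \theta\oplus(y+\Delta(0))\big)\le C\sqrt h\,(1+|\xi^c_h|)\,|y| .
$$
Moving the shift $y$ onto the density of $\xi^c_h$, we deduce from \eqref{Psi} and Assumption~\ref{a2} that $|\E[\Psi(y+\Delta(0))-\Psi(\Delta(0))]|\le C(\sqrt h/R)^{\alpha_1}|y|$. Both bounds are uniform in $c$, so that \eqref{scheme} gives
\begin{equation}\label{small}
|u^h(\theta[0,y])-u^h(\theta)-z^h(\theta)\cdot y|\le C(\sqrt h/R)^{\alpha_1}|y| .
\end{equation}

\emph{Step 3.} Let $y\in\real^d$, $\theta':=\theta[\bar s,y]$ and $\bar r:=r+|y|$. Suppose that $\bar r/R$ is below a small constant. Then $R(\theta')\ge R/2$, and $r':=\sqrt{R\bar r}$ lies in $[\sqrt h,R/2]$. By \eqref{zr} and \eqref{F3},
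$$
|z^h(\theta')-z^h(\theta)|\le C(r'/R)^{\alpha_1}+C\bar r/r'\le C(\bar r/R)^{\alpha_1/2}.
$$
With \eqref{small} at $\theta'$, this shows that $|\nabla_yu^h_\theta(\bar s,y)-z^h(\theta)|\le C(\bar r/R)^{\alpha_1/2}$ wherever the gradient exists. For larger $\bar r/R$ the same holds because $u^h$ is Lipschitz. Thus \eqref{hyp} is satisfied with $z=z^h(\theta)$ and $\beta=\alpha_1/2$, and Lemma~\ref{l:freeze} gives \eqref{freeze}.
\end{proof}

\subsection{Decay along paths}
Fix $\P\in\mathcal P$. Let $\bar X$ be the linear interpolation of $X$ on the grid, and set
$$
\theta_t:=(t,X),\qquad\theta^h_t:=(t_i,\bar X)\quad\mbox{for }t\in[t_i,t_{i+1}),\qquad O_h:=\sup_{t<T}\dd(\theta^h_t,\theta_t).
$$
Summing the fourth moments of the oscillations of $X$ over the $N$ cells gives $\E[O_h^4]\le Ch$. We also have
\begin{equation}\label{occ}
\E\int_0^T\one_{\{R(\theta_t)\le\rho\}}dt\le C\rho\quad(\rho>0),\qquad
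\E\int_0^T\one_{\{R(\theta^h_t)\le\rho\}}dt\le C\rho\quad(\rho\ge h^{1/5}).
\end{equation}
For the first bound, apply It\^o's formula to $\phi(m_k(\theta_t)-\nn_k\cdot X_t)$, where $\phi(0)=\phi'(0)=0$ and $\one_{[0,\rho]}\le\phi''\le\one_{[0,2\rho]}$ on $\real_+$. The term in $dm_k$ vanishes, and $0\le\phi'\le2\rho$. The second bound follows from the first, since $\P(O_h>\rho)\le Ch/\rho^4$.

From now on we fix $\delta\le\nu/8$, $\lambda$ and $\tau_0$ as in Lemma~\ref{l:random}. The following is our main estimate.

\begin{prop}\label{p:decay}
For all $\P\in\mathcal P$ and $\sqrt h\le r\le1$ we have
$$
I(r):=\E\int_0^Te^h(\theta^h_t,r)^\delta\,dt\le Cr^\alpha .
$$
\end{prop}
\begin{proof}
Assume first that $h\le\tau_0r^2$, and let $\mathcal J$ be the set of multiples of $h$ in $[r^2/4,r^2/2]$. Fix a grid time $t$ and condition on the path up to $t$. Suppose that $\theta:=\theta^h_t$ satisfies $R(\theta)\ge r^{\nu/4}$. Take $v$ from \eqref{freeze}, and let $Q$ attain $E_2^h(\theta,r)$. With $\mu:=e^h(\theta,r)+Cr^{\nu/2}$, the function $\tilde v$ in \eqref{rescale} satisfies $\|\tilde v\|_1\le1$. We apply Lemma~\ref{l:random} to $\tilde v$ and to $Y_s:=(X_{t+r^2s}-X_t)/r$, and we let $S:=\sup_{s\le1}|Y_s|$.

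Let $t':=t+r^2J\in t+\mathcal J$ and $s\le\lambda^2r^2$. The points $\theta^h_{t'}[s,y]$ and $\theta[t'-t+s,\,X_{t'}-X_t+y]$ are continuations of $\theta$ with the same duration and increment, and with sizes at most $rS+|y|$. By \eqref{F2}, the values of $u^h$ at these points differ by at most $Cr^{2+\nu/2}(1+S)^3(1+|y|/r)^3$. Consequently,
$$
e^h(\theta^h_{t'},\lambda r)\le\lambda^{-2}\Xi\,\mu+Cr^{\nu/2}(1+S)^3 .
$$
As $x\mapsto x^\delta$ is subadditive, Lemma~\ref{l:random} yields
\begin{equation}\label{onestep}
\frac1{|\mathcal J|}\sum_{s\in\mathcal J}\E\big[e^h(\theta^h_{t+s},\lambda r)^\delta\,\big|\,\mathcal F_t\big]\le\frac12e^h(\theta^h_t,r)^\delta+Cr^{\nu\delta/2}.
\end{equation}
If instead $R(\theta)<r^{\nu/4}$, the left-hand side is at most $Cr^{-\delta}$, where terms beyond $T$ count as zero.

We take expectations, multiply by $h$, and sum over the grid times $t$. By \eqref{occ}, the second case contributes at most $Cr^{\nu/4-\delta}$. On the left, every grid time $t'\ge r^2/2$ receives total weight $h$. The earlier times contribute at most $Cr^{2-\delta}$ to $I(\lambda r)$. Hence
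$$
I(\lambda r)\le\tfrac12I(r)+Cr^{\nu\delta/2}.
$$
Since $I(1)\le C$, we obtain $I(\lambda^j)\le C\lambda^{j\alpha}$ for as long as the recursion applies. Every $r\in[\sqrt h,1]$ satisfies $r\le\lambda^j\le Cr$ for one of these $j$. Then $I(r)\le CI(\lambda^j)+Cr^{2-\delta}$, where the last term accounts for the times after $T-\lambda^{2j}$.
\end{proof}

\begin{theorem}\label{th:diff}
Let Assumption~\ref{a1} hold with $p<2$, and let $\P\in\mathcal P$. Then, $dt\otimes\P$-a.e., the solution $u$ is twice differentiable at $\theta_t=(t,X)$ and its derivatives satisfy \eqref{isaacs}. Moreover $\E\int_0^T|\ddu(\theta_t)|^\delta dt\le C$, and
\begin{equation}\label{taylor}
\E\int_0^{(T-r^2)^+}\big(r^{-2}\|u_{\theta_t}-Q_{\theta_t}\|_r\big)^\delta dt\le Cr^\alpha,\qquad0<r\le1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $R(\theta)>0$, and let grid points $\theta^h$ tend to $\theta$. By \eqref{F3} and Proposition~\ref{p:lip}, the slices $u^h_{\theta^h}$ converge to $u_\theta$ boundedly and locally uniformly. The minimizing polynomials stay bounded by \eqref{coef}. Hence $e(\theta,r)\le\liminf e^h(\theta^h,r)$ if $t+r^2<T$. Passing to the limit in \eqref{c1a} and \eqref{zr}, we also see that $z^h(\theta^h)$ tends to the gradient $\du(\theta)$ of $u_\theta(0,\cdot)$ at $0$, and that
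\begin{equation}\label{zlim}
|\du(\theta)-D^1_ru(\theta)|\le C(r/R(\theta))^{\alpha_1},\qquad r\le R(\theta).
\end{equation}
By \eqref{occ} we have $R(\theta_t)>0$ a.e. Fatou's lemma, Proposition~\ref{p:decay} and subadditivity give
\begin{equation}\label{Sigma}
\E\int_0^T\Sigma(\theta_t,r)^\delta dt\le Cr^\alpha,\qquad\Sigma(\theta,r):=\sum_{j\ge0}e(\theta,2^{-j}r).
\end{equation}

Now let $\theta$ be any point with $R(\theta)>0$, $t+r^2\le T$ and $\Sigma(\theta,r)<\infty$. Let $Q_j$ attain $E_2(\theta,r_j)$, where $r_j=2^{-j}r$. Then $\|Q_j-Q_{j+1}\|_{r_{j+1}}\le2r_j^2e(\theta,r_j)$. By \eqref{coef}, the $Q_j$ converge to some $Q=a+qs+z\cdot y+\frac12y^\top Ay$ with
\begin{equation}\label{camp}
\|u_\theta-Q\|_{r_j}\le Cr_j^2\,\Sigma(\theta,r_j)=o(r_j^2).
\end{equation}
So $u$ is twice differentiable at $\theta$, with $Q_\theta=Q$.

To check the equation at $\theta$, take $v$ from \eqref{freeze} at $\theta^h$ and at a radius $r_j<R(\theta)$. Let $H$ be its symbol and $\bar s$ its last grid time. The function $Q(\bar s,y)+(\bar s-s)H(A)$ solves the same model scheme. We compare it with $v$ at $(0,0)$ by Lemma~\ref{l:comp} and let $h\to0$, which gives
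$$
r_j^2\,|q+G(\theta,u(\theta),z,A)|\le C\|u_\theta-Q\|_{r_j}+Cr_j^{2+\nu}/R(\theta)^2=o(r_j^2).
$$
Thus \eqref{isaacs} holds at $\theta$. Estimate \eqref{taylor} follows from \eqref{Sigma} and \eqref{camp}. Finally, $|\ddu(\theta)|\le C/r+C\Sigma(\theta,1)$, where $r$ is the largest of the numbers $2^{-j}$, $j\ge0$, with $r^2\le T-t$. This gives the moment bound.
\end{proof}

\section{Convergence of the gradient and the Hessian}\label{s:conv}
We first need a rate for the values. It is deduced from Theorem~\ref{th:diff} in Appendix~\ref{app2}.

\begin{prop}\label{p:rate}
We have $\sup_\Theta|u^h-u|\le Ch^\alpha$.
\end{prop}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a1}--\ref{a2} hold with $p<2$. Then for every $\P\in\mathcal P$,
$$
\E\int_0^T\Big(\big|Z^h(\theta^h_t)-(\sigma^\top\du)(\theta_t)\big|^2+\big|\Gamma^h(\theta^h_t)-(\sigma^\top\ddu\,\sigma)(\theta_t)\big|^{\delta/2}\Big)dt\le Ch^\alpha .
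$$
In particular, this holds for the scheme \eqref{FTW} under Assumption~\ref{a3}, for small $h$.
\end{theorem}
\begin{proof}
Let $\theta$ be a grid point with $R:=R(\theta)>0$. By \eqref{F2}, replacing $u^h(\theta\oplus x)$ by $u^h_\theta(h,x)$ in \eqref{greeks} changes $\Gamma^h$ by at most $Ch^{\nu/2}/R^2$. On $Q\in\cQ_2$ the resulting formula returns $\sigma^\top A\sigma$. With \eqref{dyadic}, we get for $r=2^j\sqrt h\le\min(1,\sqrt{T-t})$
\begin{equation}\label{gam}
\big|\Gamma^h-\sigma^\top(D^2_ru^h)\sigma\big|(\theta)\le C\Sigma^h(\theta,r)+C\frac{h^{\nu/2}}{R^2},\qquad\Sigma^h(\theta,r):=\sum_{k=0}^je^h(\theta,2^k\sqrt h).
\end{equation}
By Proposition~\ref{p:decay}, $\E\int_0^T\Sigma^h(\theta_t^h,r)^\delta dt\le Cr^\alpha$.

This implies $\E\int_0^T|\Gamma^h(\theta^h_t)|^\delta dt\le C$. Indeed, where $R<h^{\nu/8}$ we use $|\Gamma^h|\le Ch^{-1/2}$ and \eqref{occ}. Elsewhere we use \eqref{gam} with the largest admissible $r$, and $|D_r^2u^h|\le C/r$.

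Let $\beta\in(0,1/5)$, and take $r=2^j\sqrt h\in[h^\beta/2,h^\beta]$. By \eqref{occ}, the set where $R(\theta_t)$ or $R(\theta_t^h)$ is below $h^{\beta/2}$ has measure at most $Ch^{\beta/2}$. Both gradients are bounded and both Hessians have bounded moments of order $\delta$. So this set contributes at most $Ch^{\beta/4}$, by the Cauchy--Schwarz inequality.

Outside this set, \eqref{F3} and Proposition~\ref{p:rate} give $|D^l_ru^h(\theta^h_t)-D^l_ru(\theta_t)|\le Cr^{-l}(h^\alpha+O_h)$, and we have $|\sigma(\theta^h_t)-\sigma(\theta_t)|\le LO_h$. By \eqref{c1a}, \eqref{zr} and \eqref{zlim}, the error on the gradient is at most
$$
Ch^{\alpha_1\beta/2}+Ch^{-\beta}(h^\alpha+O_h).
$$
By \eqref{gam} and \eqref{camp}, the error on the Hessian is at most
$$
C\Sigma^h(\theta^h_t,r)+C\Sigma(\theta_t,r)+Ch^{\nu/2-\beta}+Ch^{-2\beta}(h^\alpha+O_h).
$$
We conclude from \eqref{Sigma} and $\E[O_h^4]\le Ch$ by taking $\beta$ small.
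\end{proof}

A differentiable nonlinearity gives a pointwise version of these results.

\begin{theorem}\label{th:partial}
Let Assumptions~\ref{a1}--\ref{a2} hold with $p<2$. Suppose that $\partial_\gamma G$ exists and has a modulus of continuity in $\gamma$ which does not depend on $(\theta,u,z)$. Then there is an open set $\mathcal O\subset\Theta$ such that:
\begin{enumerate}[i)]
\item on $\mathcal O$, $u$ is twice differentiable with continuous derivatives and satisfies \eqref{isaacs};
\item $\Gamma^h-\sigma^\top\ddu\,\sigma\to0$ locally uniformly on the grid points of $\mathcal O$;
\item for every $\P\in\mathcal P$, the set $\{t:\theta_t\notin\mathcal O\}$ a.s.\ has upper box dimension at most $1-\alpha$.
\end{enumerate}
If instead $G$ is convex or concave in $\gamma$, then (i) and (ii) hold with $\mathcal O=\{R>0\}$.
\end{theorem}
\begin{proof}
Apply \eqref{rescale} to the function $v$ of \eqref{freeze}, with $\mu=e^h(\theta,r)+Cr^\nu/R^2$. If $\mu$ is small, depending on the modulus, the new symbol satisfies the last condition of Lemma~\ref{l:flat}. For $h\le\tau_1r^2$ we then get
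$$
e^h(\theta,\lambda_1r)\le\lambda_1^{\alpha_1}e^h(\theta,r)+Cr^\nu/R^2 .
$$
Since $\nu<\alpha_1$, induction provides $\varepsilon_2\in(0,1)$ such that $e^h(\theta,r)+r^\nu/R^2<\varepsilon_2$ implies $e^h(\theta,r')\le C(r'/r)^\nu$ for $\sqrt h\le r'\le r$.

Let $\mathcal O$ be the set of $\theta$ with $R(\theta)>0$ and $e(\theta,r)+r^\nu/R(\theta)^2<\varepsilon_2$ for some $r$. It is open by \eqref{F3}. By Proposition~\ref{p:rate}, for small $h$ the same inequality holds for $e^h$ on the grid points of a neighborhood of $\theta\in\mathcal O$. Hence $\Sigma^h(\cdot,r')$, and in the limit $\Sigma(\cdot,r')$, are $O(r'^\nu)$ uniformly on that neighborhood. The pointwise part of the proof of Theorem~\ref{th:diff} gives (i), because $\du$ and $\ddu$ are locally uniform limits of the continuous functions $D^l_{r'}u$. Then \eqref{gam} gives (ii). In the convex or concave case the recursion needs no smallness.

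For (iii), let $0<\beta\le\nu/14$. Almost surely, $X$ is H\"older of order $1/2-\beta$. Let $\mathcal T_r$ be the set of times $t'$ at which $R(\theta_{t'})\le r^{\nu/4}$ or $e(\theta_{t'},2r)\ge r^{7\beta}$. Suppose that $t'\notin\mathcal T_r$ and $t\in[t',t'+r^2]$. For small $r$ we have $R(\theta_t)\ge r^{\nu/4}/2$, and \eqref{F2} gives
$$
e(\theta_t,r)\le C_Xr^{-6\beta}\big(e(\theta_{t'},2r)+r^{\nu/2}\big)\le2C_Xr^\beta ,
$$
with $C_X$ depending on the path. Thus $\theta_t\in\mathcal O$ if $r$ is small. In other words, $\theta_t\notin\mathcal O$ and $t\ge r^2$ imply $[t-r^2,t]\subset\mathcal T_r$. By \eqref{occ} and \eqref{Sigma}, $\E|\mathcal T_r|\le Cr^{4\alpha}$ for small enough $\beta$ and $\alpha$. By the Borel--Cantelli lemma, a.s.\ $|\mathcal T_r|\le r^{2\alpha}$ for all small dyadic $r$. The exceptional times are then covered by $Cr^{2\alpha-2}$ intervals of length $r^2$.
\end{proof}

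\section{Application to deep learning}\label{s:deep}
Let $X$ be the continuous Euler scheme for $(b,\sigma)$ started at $x_0$, whose law belongs to $\mathcal P$. Algorithm~4.1 of \citet{np} starts from $\widehat V_N=g(\bar X)$ and constructs neural networks $(\widehat Y_i,\widehat Z_i,\widehat\Gamma_i)$ with input $(X_{t_0},\dots,X_{t_i})$, together with
$$
\widehat V_i:=\widehat Y_i+hF\big(\theta^h_{t_i},\widehat Y_i,\widehat Z_i,\widehat\Gamma_i\big).
$$
With $H_h$ built from the Brownian increment on $[t_i,t_{i+1}]$, its training error is
$$
\varepsilon:=\sum_{i<N}\E\big|(\widehat Y_i,\widehat Z_i,\widehat\Gamma_i)-\E[\widehat V_{i+1}H_h\,|\,\mathcal F_{t_i}]\big|^2 .
$$
The proof of their Theorem~4.4 shows that $\varepsilon$ can be made arbitrarily small with wide enough networks. The next result extends that theorem from the value to the other two outputs.

\begin{corollary}
Let Assumption~\ref{a3} hold with $p<2$. There is $C_0$ such that, for small $h$ and $\varepsilon\le h^3C_0^{-N}$,
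$$
|\widehat V_0-u(0,x_0)|+\sum_{i<N}\E\int_{t_i}^{t_{i+1}}\Big(\big|\widehat Z_i-(\sigma^\top\du)(\theta_t)\big|^2+\big|\widehat\Gamma_i-(\sigma^\top\ddu\,\sigma)(\theta_t)\big|^{\delta/2}\Big)dt\le Ch^\alpha .
$$
\end{corollary}
\begin{proof}
Let $\Delta_i:=\|\widehat V_i-u^h(t_i,\bar X)\|_{L^2}$. The $L^2$ distances from the three networks to $Y^h,Z^h,\Gamma^h$ are at most $\sqrt\varepsilon+Ch^{-l/2}\Delta_{i+1}$, with $l=0,1,2$ respectively. Hence $\Delta_i\le C(\sqrt\varepsilon+\Delta_{i+1})$, and $\Delta_i\le h^{3/2}$ if $C_0$ is large. The three distances are then at most $C\sqrt h$. We conclude by Proposition~\ref{p:rate} and Theorem~\ref{th:main}.
\end{proof}
The factor exponential in $N$ is already present in Proposition~4.2 of \citet{np}, and we do not improve it. Their numerical examples have unbounded or discontinuous data, and are not covered as they stand.

\section{A counterexample}\label{s:counter}
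We take $d=1$, $T=1$, $b=0$, $\sigma=1$ and $F=\gamma/2$. Then \eqref{ppde} is the heat equation $\partial_tu+\ddu=0$, the scheme \eqref{FTW} is linear and monotone, and its paths are sampled from the Wiener measure $\P_0$. The solution is $u(t,\omega)=\E[g(\omega+\sqrt2(W_{\cdot\vee t}-W_t))]$, where $W$ is a Brownian motion.

\begin{theorem}\label{th:counter}
For this equation there are a bounded $g$, Lipschitz in $L^p(0,1)$ for every $p>2$, and steps $h_k\to0$ such that, $dt\otimes\P_0$-a.e., $|\Gamma^{h_k}(\theta^{h_k}_t)|\to\infty$ and $u$ is not twice differentiable at $\theta_t$.
\end{theorem}
\begin{proof}
Let $m:=\lceil e^{\sqrt n}\rceil$. Divide $[0,1]$ into $m$ blocks, each made of $n^2$ payoff cells followed by $n$ test cells, all of the same length $\tau\le e^{-\sqrt n}$. Let $\Lambda_j$ be the symmetric tent function on cell $j$ with $\int\Lambda_j^2=1$, and let $\xi_j(\omega):=-\int\Lambda_j'\,\omega\,ds$. This linear form has norm at most $C\tau^{-1/2-1/p}$ on $L^p$. The $\xi_j$ are independent, with law $N(0,1)$ for the path $W$ and $N(0,2)$ for the path $\sqrt2W$.

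Since $e^{-1}<1/2<e^{-1/2}$, a small positive multiple $\chi$ of $1/2-\cos$ satisfies $\rho:=\E e^{\chi(\xi)}<1$ and $\E\chi(\sqrt2\xi)>0$. For block $l$, let $\Phi_l$ be the sum of $\cos\xi_j$ over its payoff cells and $A_l$ the sum of $\chi(\xi_j)$ over its test cells. Set
$$
\psi_l:=\frac1{1+e^{-A_l}},\qquad S_l:=\prod_{k\le l}(1-\psi_k),\qquad g_n:=n\tau\sum_{l=1}^mS_{l-1}\psi_l\Phi_l .
$$
As $\sum_lS_{l-1}\psi_l\le1$, we have $|g_n|\le n^3\tau$. Moreover $|\partial g_n/\partial\psi_l|\le2n^3\tau S_{l-1}$ and $\sum_j|\partial\psi_l/\partial\xi_j|\le Cn\psi_l$. Hence $\sum_j|\partial g_n/\partial\xi_j|\le Cn^4\tau$. The Lipschitz constant of $g_n$ in $L^p$ is therefore at most $Cn^4\tau^{1/2-1/p}$. It is finite for $p=1$, and summable in $n$ for each $p>2$.

Let $u_n$ be the solution for $g_n$, and let $t$ lie in a payoff cell $j$ of block $l$. A jump $y$ at time $t$ adds $y\Lambda_j(t)$ to $\xi_j$ and leaves the other variables unchanged. Thus
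$$
\partial_{\omega\omega}u_n(\theta_t)=-n\,S_{l-1}\,\E[\psi_l(\sqrt2W)]\times\tau\Lambda_j(t)^2\cos\Big(\int_0^t\Lambda_j\,dX\Big)\exp\Big(-\int_t^1\Lambda_j^2\Big).
$$
The expectation tends to $1$ by the law of large numbers, and $\E^{\P_0}[1-S_m]\le m\rho^n\to0$. For $t$ uniform in the cell, the factor after the sign $\times$ has a law which does not depend on $(n,j)$ and has no atom at $0$. The total length of the payoff cells tends to $1$. Hence $|\partial_{\omega\omega}u_n|\to\infty$ in $dt\otimes\P_0$-measure.

We now choose $n_k$ and $h_k$ inductively. Take $n_k>n_{k-1}$ so large that $\|g_{n_k}\|_\infty\le2^{-k}h_j$ for all $j<k$, and that $U_k:=u_{n_1}+\dots+u_{n_k}$ satisfies $|\partial_{\omega\omega}U_k|>k+2$ outside a set of measure $2^{-k}$. Theorem~\ref{th:main} applies to $U_k$ with $p=1$. So we can take $h_k\le1/k$ such that both $D^2_{\sqrt{h_k}}U_k$ and the discrete Hessian for this problem exceed $k+1$ in absolute value, outside a set of measure $2^{1-k}$.

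Let $g:=\sum_kg_{n_k}$. Both $\Gamma^h$ and $D^2_{\sqrt h}u$ are linear in the terminal condition and bounded by $2/h$ times its supremum. For $h=h_k$, the terms of index larger than $k$ thus change them by at most $1$. By the Borel--Cantelli lemma, $|\Gamma^{h_k}|$ and $|D^2_{\sqrt{h_k}}u|$ tend to infinity a.e. This completes the proof, because $D_r^2u$ converges as $r\to0$ wherever the bounded function $u$ is twice differentiable.
\end{proof}

\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{p:lip}}\label{app1}
The uniform bound follows from $\|u^h(t_i,\cdot)\|_\infty\le(1+Lh)\|u^h(t_{i+1},\cdot)\|_\infty+Lh$. Run two chains from grid points $\theta,\theta'$ with the same time, using the same control and noise. Their distance is at most $C$ times the sum of $\dd(\theta,\theta')$ and of the largest difference between their positions so far. By the inequalities of Doob and Gronwall, its $L^2$ norm is at most $C\dd(\theta,\theta')$. Lemma~\ref{l:comp} gives the Lipschitz bound at equal times. Next, count $h\kappa^c\E[u^h]$ as a running cost, and compare $u^h$ with the deterministic sequence $u^h(\theta[s,0])+(s-jh)\val_cf^c(\theta)$. This gives $|u^h(\theta)-u^h(\theta[s,0])|\le C\sqrt s$, hence the Lipschitz bound on all grid points.

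Fix $\theta=(t,\omega)$ and a partition $t=\tau_0<\dots<\tau_n=T$ with spacings in $[h,\Delta]$, where $\Delta\le1$. Let $\tau_j^h$ be the first grid time with $\tau_j^h\ge\tau_j$. For $\mathbf x=(x_1,\dots,x_j)$, let $\theta(\mathbf x)$ be the point with time $\tau_j$ whose path equals $\omega$ on $[0,\tau_1)$, equals $x_i$ on $[\tau_i,\tau_{i+1})$ for $1\le i<j$, and equals $x_j$ afterwards.

Define $v^h_j(\mathbf x;s,x)$ on $[\tau_j^h,\tau^h_{j+1}]$ by the scheme with coefficients frozen at $\theta(\mathbf x)$ and terminal condition $v^h_{j+1}(\mathbf x,x;\tau^h_{j+1},x)$, where $v_n^h:=g(\theta(\mathbf x))$. Define $w_j$ in the same way on $[\tau_j,\tau_{j+1}]$, using the bounded viscosity solutions of
\begin{equation}\label{frozen}
\partial_sw+G(\theta(\mathbf x),w,Dw,D^2w)=0 .
\end{equation}
The preceding coupling shows that the $v_j^h$ are bounded, Lipschitz in $(\mathbf x,x)$ for the maximum norm, and $1/2$-H\"older in $s$, uniformly in $h$ and in the partition. By \citet{bs} and backward induction on $j$, we have $v_j^h\to w_j$ locally uniformly.

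For any control, the largest oscillation $O$ of the chain of \eqref{scheme} over the intervals $[\tau_j,\tau_{j+1}^h]$ satisfies $\E[O^4]\le C\sum_j(\tau_{j+1}-\tau_j)^2\le C\Delta$. Couple this chain with the frozen one. The points at which they evaluate the data are at distance at most $C(\sqrt\Delta+O)$ plus $C$ times the largest difference of their positions. Gronwall's inequality and Lemma~\ref{l:comp} give
\begin{equation}\label{cascade}
|u^h(\theta)-v_0^h(\tau_0^h,\omega_t)|\le C\Delta^{1/4}.
\end{equation}
Letting $h\to0$ and then $\Delta\to0$, we see that $u^h(\theta)$ has a limit $u(\theta)$, and that
\begin{equation}\label{cascade2}
|u(\theta)-w_0(t,\omega_t)|\le C\Delta^{1/4}
\end{equation}
for every partition of mesh at most $\Delta$. In particular, $u$ depends only on $(G,g)$. \qed

\subsection{Proof of Proposition~\ref{p:rate}}\label{app2}
We follow the contact set method of \citet{cs}, see also \citet{turanova}. Consider \eqref{frozen} on $[0,T_1]$, where $T_1$ is a multiple of $h$ and lies below a small constant, with a bounded Lipschitz terminal condition. Let $w$ be its solution and $v$ the solution of the scheme, whose one-step operator we denote by $\mathbb T$. We claim that
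\begin{equation}\label{block}
\mm:=\sup|w-v|\le Ch^\alpha .
\end{equation}
Granting this, take a grid point $\theta$ and a partition into $n\le C/\Delta$ blocks with endpoints on the grid. Errors in the terminal conditions are amplified by at most $e^{LT}$ in total. So \eqref{cascade}--\eqref{block} give $|u^h-u|(\theta)\le C\Delta^{1/4}+Ch^\alpha/\Delta$, and we take $\Delta=h^{4\alpha/5}$. Points off the grid add an error $C\sqrt h$.

To prove \eqref{block}, assume that $(w-v)(t_0,x_0)\ge7\mm/8>0$. The opposite sign is treated in the same way.

\emph{Step 1. Consistency outside a small set.} Apply Theorem~\ref{th:diff} to $w$ with $K=0$ and $r=\sqrt h$, for a Brownian motion started uniformly in $B_3(x_0)$. Its density is bounded below on $B_2(x_0)$. By Markov's inequality, outside a subset $\mathcal N$ of $[0,T_1-h]\times B_2(x_0)$ of measure at most $Ch^\alpha$, the Taylor polynomial $Q$ of $w$ satisfies the equation at the base point, and $\|w(t+\cdot,x+\cdot)-Q\|_{\sqrt h}\le h^{1+\alpha}$. By \eqref{coef}, $|q|+|A|\le Ch^{-1/2}$. Computing $\mathbb TQ$ and taking $\alpha\le1/2$, we get
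\begin{equation}\label{cons}
|\mathbb T[w(t+h,\cdot)](x)-w(t,x)|\le Ch^{1+\alpha},\qquad(t,x)\notin\mathcal N .
\end{equation}

\emph{Step 2. Contact points.} Let $\varepsilon:=c_0\mm^4$, with $c_0$ small. We may assume that $h\le\varepsilon$, since otherwise \eqref{block} holds. Let $\eta:=\mm/(8T_1)$ and
\begin{align*}
V(t,x)&:=\min_{t'\in h\mathbb N\cap[0,T_1],\ x'\in\real^d}\Big\{v(t',x')+\frac{|t-t'|^2+|x-x'|^2}\varepsilon\Big\},\\
\Phi(t,x)&:=w(t,x)-V(t,x)-\mm|x-x_0|^2-\eta(T_1-t).
\end{align*}
A minimizer satisfies $|t-t'|+|x-x'|\le C\sqrt\varepsilon$, so that $|w(t,x)-w(t',x')|\le\mm/8$. Also $\Phi(t_0,x_0)\ge3\mm/4$.

Consider the affine functions $\ell(x)=a+\zeta\cdot(x-x_0)$ with $a\in[\mm/2,5\mm/8]$ and $|\zeta|\le\mm/2$. Wherever $\Phi\ge\ell$, we have $|x-x_0|<2$ and $(w-v)(t',x')\ge\mm/4$. Since $|w-v|(t',\cdot)\le C\sqrt{T_1-t'}$, both $T_1-t'$ and $T_1-t$ are then at least $\mm^2/C\ge h$, if $c_0$ is small. Taking the last time at which $\Phi\ge\ell$ somewhere, we find for each $\ell$ a contact point $(t,x)$, at which $\Phi(t,x)=\ell(x)$ while $\Phi\le\ell$ on $[t,T_1]\times\real^d$.

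\emph{Step 3. The contact set is not small.} At a contact point, replace $V$ in $\ell-\Phi$ by the quadratic function which attains the minimum at $(t,x)$. This gives a function $\psi$ with $\psi(t,x)=0$ and $\psi\ge\ell-\Phi\ge0$ after time $t$. Since $w$ and $Dw$ are bounded and $\eta\le C/\varepsilon$, it satisfies both Pucci extremal inequalities with a source bounded by $C/\varepsilon$. The parabolic Harnack inequality \citep{wang} bounds $\psi$ by $C(\psi(t,x)+\rho^2/\varepsilon)$ on $[t+\rho^2,t+3\rho^2]\times B_{2\rho}(x)$, for small $\rho$. Thus $0\le\ell-\Phi\le C\rho^2/\varepsilon$ on this set.

Suppose that $\ell$ and $\tilde\ell$ have contact points in the same cylinder $[s,s+\rho^2]\times B_\rho(y)$. Evaluating $\Phi$ at time $s+2\rho^2$ shows that $|\ell-\tilde\ell|\le C\rho^2/\varepsilon$ on $B_\rho(y)$. The parameters $(a,\zeta)$ with a contact point in this cylinder therefore have measure at most $C\varepsilon^{-d-1}\rho^{d+2}$. By a covering argument, the contact set has outer measure at least $(\varepsilon\mm)^{d+1}/C$.

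\emph{Step 4. Conclusion.} If all contact points lie in $\mathcal N$, then $\mm^{5(d+1)}\le Ch^\alpha$ and we are done. Otherwise, take a contact point $(t,x)\notin\mathcal N$ with minimizer $(t',x')$. Let $D:=w(t,x)-v(t',x')$, so that $|D|\le2\mm$. The contact condition gives, for all $y$,
$$
w(t+h,x+y)\le v(t'+h,x'+y)+D+\big(\zeta+2\mm(x-x_0)\big)\cdot y+\mm|y|^2-\eta h .
$$
Applying $\mathbb T$ and using \eqref{cons}, we obtain $D-Ch^{1+\alpha}\le D+C\mm h-\eta h/2$. This reads $\mm/(16T_1)\le C\mm+Ch^\alpha$, which gives \eqref{block} because $T_1$ is small. \qed

\end{document}
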